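# Partial symmetry freezes randomly connected neural networks whose transfer function has a small, sharp step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between reciprocal synapses slow the fluctuations that a random network of rate units generates on its own. We ask whether they can stop these fluctuations before the connectivity is fully symmetric. We take a stable linear network with static Gaussian inputs, add to the transfer function a step of small height $b$ and width $\varepsilon$, and let the number of neurons go to infinity. We prove that the behavior changes when the correlation coefficient $\eta$ is of order $b$. For $0\le\eta\le cb$, the speed of the network stays bounded away from zero at all late times, uniformly as $\varepsilon\to0$. For $\eta\ge Cb$, the time-averaged squared speed is $O(\varepsilon)$. In the limit $\varepsilon\to0$ the network then comes to rest, and it shows hysteresis under arbitrarily slow driving. For the transfer function $\tanh$ we do not prove freezing, but we bound the speed at every supercritical gain by the analytic continuation of the decay rate of the linear network.

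## Introduction

Large networks of rate units with independent random couplings can sustain irregular activity without any fluctuating input [1]. In the cortex, however, the two synapses that join a pair of neurons are correlated [2]. Martí, Brunel and Ostojic [3] studied the effect of this correlation, measured by a coefficient $\eta$. They solved the linear network and simulated the chaotic one, and found in both cases that time scales grow with $\eta$. Whether the slowing can become qualitative for $\eta<1$, as it does for $\eta=1$, was left open. The classical expectation is that it cannot, because any amount of asymmetry destroys freezing in the solvable models [4,5].

Here we ask the converse question: how little symmetry is enough to stop a network that would otherwise keep moving? We start from the linear network of [3] and add a small, sharp step to its transfer function. Without symmetry, the step suffices to sustain fluctuations. With symmetry, the linear part of the network returns to each neuron a delayed echo of its own output. We show that this echo stops the fluctuations once $\eta$ exceeds a constant times the height of the step, and that it fails to do so below another constant times that height. The results concern infinitely large networks, and complete arrest is obtained in the limit of an infinitely sharp step. In that setting, every $\eta>0$ freezes some network that never comes to rest at $\eta=0$.

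## I. Description of the model

The currents $x_i$ of $N$ neurons obey

$$\dot x_i=-x_i+I_i+g\sum_{j=1}^N J_{ij}\,\phi(x_j),\qquad \phi(x)=x+b\,\psi(x).\tag{1}$$

The couplings are centered and jointly Gaussian, with covariance $(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N$ between $J_{ij}$ and $J_{kl}$, and $0\le\eta\le1$. As in [3], we vary $\eta$ at a fixed spectral gap $\delta\in(0,1)$ of the linear network, so that $g=(1-\delta)/(1+\eta)$. The static inputs $I_i$ are independent standard Gaussians. The initial currents are i.i.d. with finite variance. Couplings, inputs and initial currents are mutually independent.

The step $\psi$ is any nondecreasing $C^1$ function with bounded derivative that rises from $0$ to $1$ and has finite width

$$\varepsilon=\int|\psi(x)-\Theta(x)|\,dx,$$

where $\Theta$ is the Heaviside function. An example is $\psi(x)=[1+\tanh(x/w)]/2$, for which $\varepsilon=w\ln2$.

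We describe the activity by the mean squared displacement and the speed,

$$\Delta(t,s)=\lim_{N\to\infty}\frac1N\sum_i[x_i(t)-x_i(s)]^2,\qquad v(t)^2=\lim_{N\to\infty}\frac1N\sum_i\dot x_i(t)^2 .$$

These limits exist in probability and are deterministic (Sec. III). In terms of the two-time autocorrelation, $\Delta(t,s)=C(t,t)+C(s,s)-2C(t,s)$.

To test for memory we will also displace the step, replacing $\psi(x)$ by $\psi(x+h(t))$ with $h$ smooth. The fraction of neurons above the step is $M(t)=\lim_N N^{-1}\sum_i\psi(x_i(t)+h(t))$. Unless stated otherwise, $h=0$.

## II. Dynamical regimes of the network

**Theorem 1.** *For every $\delta\in(0,1)$ there are constants $c,C>0$ such that the following statements hold for $0<b\le c$. The positive numbers $t_0,\tau_0,\Delta_0,K,P_0$ may depend on $\delta,b,\eta$ and the law of the initial currents, but not on $\psi$.*

*(a) Fluctuating regime. If $0\le\eta\le cb$ and $\varepsilon\le cb^2$, then for all $t\ge t_0$,*

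$$v(t)\ge cb^3,\qquad \Delta(t,t+\tau_0)\ge\Delta_0 .$$

*(b) Frozen regime. If $Cb\le\eta\le1$, then for all $T$ and all $0\le t_1<\dots<t_k\le T$,*

$$\int_0^Tv(t)^2\,dt+\sum_{j<k}\Delta(t_j,t_{j+1})\le K+Cb^2\varepsilon T.\tag{2}$$

*(c) Hysteresis. If $Cb\le\eta\le1$, there is an amplitude $a\le\eta^2$ with the following property. Let $h(t)=a\sin(2\pi t/P)$, with $P\ge P_0$ and $\varepsilon\le c\eta^2/P$. Then the mean area of the loop in the $(h,M)$ plane satisfies*

$$\liminf_{n\to\infty}\frac1n\int_0^{nP}h\,\dot M\,dt\ \ge\ c\,\eta^3b .$$

The functions $\Delta$ are Lipschitz uniformly in $\psi$, so they have locally uniform limit points as $\varepsilon\to0$. In regime (b), the sums in (2) are at most $K$ for every such limit. Hence $\Delta(t,s)\to0$ as $t,s\to\infty$, and the network converges. In regime (a) no such limit converges, and the displacement over a fixed lag does not vanish with age. Statement (c) shows that the frozen network does not simply track a unique equilibrium, since the area would then vanish as the cycle slows down.

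The location of the change has a simple heuristic explanation. If the fields fluctuate with amplitude $d$, a fraction of order $d$ of the neurons cross the step. These crossings produce fields of amplitude $b\sqrt d$, so that self-sustained activity has $d\sim b^2$. Meanwhile, a neuron that crosses the step shifts its own input by an amount of order $\eta b$, in the direction that prevents it from returning. This shift exceeds the fluctuations when $\eta\gg b$. The proof must also exclude rare large fluctuations and rapid chattering around the step, either of which might keep the activity alive.

## III. Mean-field description

### A. Operator form of the mean-field equations

Consider the probability space generated by independent variables $x_0,I,I',\xi_1,\xi_2,\dots$. The first has the law of the initial currents and the others are standard Gaussians. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathcal G$ for the $\sigma$-algebra generated by the $\xi_n$.

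Fix an orthonormal basis $(e_n)$ of $L^2$ and define an isometry by $Ue_n=\xi_n$. Then $Uw$ is always a centered, $\mathcal G$-measurable Gaussian variable. Moreover $U^*U=1$, and $U^*$ annihilates every variable independent of $\mathcal G$. Set $\mathsf J=U+\eta U^*$, and let $x(t)\in L^2$ solve

$$\dot x=-x+I+g\mathsf J\phi(x),\qquad x(0)=x_0.\tag{3}$$

For any Lipschitz $\phi$, the empirical law of the currents and their velocities at finitely many times converges to the law given by (3). The convergence is in probability and includes second moments (Appendix A). Thus $\Delta(t,s)=\|x(t)-x(s)\|^2$ and $v=\|\dot x\|$. Equation (3) is the usual dynamical mean-field theory, with $U\phi(x)$ the Gaussian field and $\eta U^*\phi(x)$ the memory term.

From now on $c$ and $C$ depend only on $\delta$ and may change from line to line. We allow a displacement with $|h|\le a\le1$, and write

$$z=x+h,\qquad\sigma=\psi(z).$$

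Constants called $K$, and terms $o(1)$ as time goes to infinity, are uniform in $\psi$ and $h$.

Let $\mathcal Fw(t)=\int_0^te^{-(t-s)}w(s)\,ds$. Since $\|g\mathsf J\|\le1-\delta$, Eq. (3) gives

$$x(t)=Y+b\sum_{n\ge1}(g\mathsf J)^n\mathcal F^n\sigma(t)+e^{(g\mathsf J-1)t}(x_0-Y),\qquad Y=(1-g\mathsf J)^{-1}I.\tag{4}$$

The last term has norm at most $Ke^{-\delta t}$. In particular $\|x\|,\|\dot x\|\le K$, and $1/2\le\|Y\|\le1/\delta$.

Using $U^*U=1$, we expand $\mathsf J^n$ in the monomials $U^kU^{*l}$. The coefficients are nonnegative and sum to $(1+\eta)^n$. We group them as

$$\mathsf J^n=m_n+A_n+B_n,\tag{5}$$

where $m_n$ is the scalar term, $A_n$ collects the terms with $k\ge1$, and $B_n$ those with $k=0<l$. The range of $A_n$ is Gaussian and $\mathcal G$-measurable. For $n\ge1$ the word $U^n$ belongs to $A_n$, so the coefficients of $m_n+B_n$ sum to at most $(1+\eta)^n-1\le n\eta(1+\eta)^n$.

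The words that reduce to the identity are counted by the Catalan numbers. Hence $g^nm_n=\int\lambda^n\mu(d\lambda)$, where $\mu$ is the semicircle law of variance $\eta g^2$. It is supported in $|\lambda|\le2g\sqrt\eta\le1-\delta$. These scalar terms are the echo.

### B. Activity near the step

Define the norm $\|w\|_*=\big\|\,\mathbb E[\,|w|\mid\mathcal G]\,\big\|$, which dominates $\|w\|_1$. We have $\|U^*w\|=\sup\mathbb E[w\xi]$, the supremum being over standard Gaussians $\xi$ in the range of $U$. Hölder's inequality with exponents $(2,2)$ and $(8/7,8)$, followed by interpolation, gives

$$\|U^*w\|\le\|w\|_*,\qquad\|U^*w\|\le2\,\|w\|_1^{3/4}\|w\|_*^{1/4}.\tag{6}$$

The next two lemmas are proved in Appendices B and C.

**Lemma 1.** *For $t\ge1$, the conditional law of $z(t)$ given $\mathcal G$ has density at most $1$. Consequently, if $\Gamma$ is $\mathcal G$-measurable and $\beta,e$ are arbitrary,*

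$$\|\psi(z(t)+\Gamma+\beta+e)-\sigma(t)\|_*\le2\|\Gamma\|+2\|\beta\|_\infty+3\|e\|^{2/3}.\tag{7}$$

**Lemma 2.** *Let $b\le c$. As $s,t\to\infty$,*

$$\|\sigma(t)-\sigma(s)\|_*\le C(b^2+\eta b+a)+o(1).\tag{8}$$

*Moreover, there is a Gaussian variable $\Gamma(t)$ in the closed span of $I$ and the $\xi_n$ such that $\|\Gamma(t)-Y\|\le Cb\le1/4$, $\|x(t)-\Gamma(t)\|\le C\eta b+o(1)$, and*

$$\|\sigma(t)-\Theta(\Gamma(t)+h(t))\|_1\le C\big(\eta b+[\eta b(b+a+\eta^2)]^{2/3}+\varepsilon\big)+o(1).\tag{9}$$

## IV. Dynamics in the frozen regime

### A. Balance between echo and cross-talk

Suppose that $\eta\ge C_1b$ and $a\le c_1\eta^2$, with $C_1$ large and $c_1$ small, to be chosen below. By (8) there is a time $t_0\ge1$, independent of $\psi$ and $h$, after which

$$\|\sigma(t)-\sigma(s)\|_*\le f:=C(\eta b+a)\le1 .$$

In this subsection we reset the clock so that $t_0=0$. All integrals run over $[0,T]$, and $O(1)$ denotes a quantity bounded by $K$, independently of $T$.

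Put $u=\sigma-\sigma(0)$ and $\rho=\mathcal Fu$, so that $u=\rho+\dot\rho$. We will compare three nonnegative quantities,

$$\Lambda=\int\|\dot\rho\|_1,\qquad Q=\int\|\dot\rho\|^2,\qquad D=\int\langle\dot\sigma,\dot z\rangle=\int\mathbb E[\psi'(z)\dot z^2].$$

For a sharp step the first two are comparable. Indeed $\hat\rho=\sigma(0)+\rho$ lies in $[0,1]$ and $\dot\rho=\sigma-\hat\rho$, so

$$|\dot\rho|\le\sigma+\hat\rho-2\sigma\hat\rho=2\dot\rho^2+2\sigma(1-\sigma)+\frac{d}{dt}(\hat\rho^2-\hat\rho).$$

Lemma 1 gives $\mathbb E[\sigma(1-\sigma)]\le\int_{\mathbb R}\psi(1-\psi)\le\varepsilon$. Therefore

$$Q\le\Lambda\le2Q+2\varepsilon T+\tfrac14.\tag{10}$$

Let $X$ solve (3) from the present initial state, with the step variable held at $\sigma(0)$. Then $\|\dot X\|$ and $\|\ddot X\|$ are at most $Ke^{-\delta t}$, and

$$x=X+b\sum_{n\ge1}(g\mathsf J)^n\mathcal F^nu.\tag{11}$$

We apply $1+d/dt$ to $z=x+h$, take the inner product with $\dot\sigma=\dot u$, and integrate. The term $\langle\dot\sigma,z\rangle$ is the derivative of $\mathbb E[z\psi(z)-\int_0^z\psi]$, which is bounded. The term containing $X+\dot X$ is $O(1)$ after an integration by parts. We are left with

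$$D=W+b\sum_{n\ge0}g^{n+1}\int\langle\dot u,\mathsf J^{n+1}\mathcal F^nu\rangle+O(1),\qquad W=\int(h+\dot h)\dot M.\tag{12}$$

For $n\ge1$ we have $\mathcal F^nu=\mathcal F^{n-1}\rho=\rho-\sum_{j=1}^{n-1}\mathcal F^j\dot\rho$. Write $\dot u=\dot\rho+\ddot\rho$ and integrate the second piece by parts. For any operator $B$ of norm at most one, this gives

$$\int\langle\dot u,B\mathcal F^nu\rangle=\int\langle\dot\rho,B\rho\rangle-\int\langle\dot\rho,B\,p_n(\mathcal F)\dot\rho\rangle+O(1),\tag{13}$$

where $p_n(y)=y^{n-1}+\sum_{j=1}^{n-1}y^j$ and the boundary term is at most $1$ in absolute value. We now treat the three kinds of terms in (12).

*The echo.* Take the scalar parts $m_{n+1}$, with $n\ge1$. For $B=1$ the first term on the right of (13) is bounded. The symbol of $\mathcal F$ is $y=1/(1+i\omega)$, and for $|\lambda|<1$,

$$\operatorname{Re}\sum_{n\ge1}\lambda^{n+1}p_n(y)=\operatorname{Re}\frac{\lambda^2(1-\lambda+\lambda y)}{(1-\lambda)(1-\lambda y)}=\frac{\lambda^2(1+\omega^2)}{(1-\lambda)^2+\omega^2}\ge\frac{\lambda^2}4 .$$

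Integrate against $\mu$ and apply Plancherel's theorem to $\dot\rho$, extended by zero outside $[0,T]$. The scalar parts then contribute to (12) at most

$$-\tfrac14\,b\eta g^2Q+O(1).\tag{14}$$

*Delayed cross-talk.* Let $B=U^kU^{*l}$ with $(k,l)\ne(0,0)$. By (6), such an operator couples weakly any two variables that are concentrated on few neurons. We show in Appendix D that this implies

$$\Big|\int\langle\dot u,B\mathcal F^nu\rangle\Big|\le Cn\sqrt f\,\Lambda+C\qquad(n\ge1).\tag{15}$$

Since $\sum_nn(1-\delta)^n$ converges, these terms contribute at most $Cb\sqrt f\,\Lambda+O(1)$.

*Direct cross-talk.* There remains the term $n=0$. As $\langle\dot u,U^*u\rangle+\langle\dot u,Uu\rangle$ is the derivative of $\langle u,Uu\rangle$,

$$\int\langle\dot u,\mathsf Ju\rangle=(1-\eta)\int\langle\dot u,U\rho\rangle+(1-\eta)\int\langle\dot u,U\dot\rho\rangle+O(1).$$

The first integral is covered by (15). The second is the one that could feed rapid chattering. Because $U\dot\rho$ is $\mathcal G$-measurable and $\int_{\mathbb R}\psi'=1$, Lemma 1 gives $\mathbb E[\psi'(z)(U\dot\rho)^2]\le\|\dot\rho\|^2$. With $\dot u=\psi'(z)\dot z$, the Cauchy–Schwarz inequality yields

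$$b\,\Big|\int\langle\dot u,U\dot\rho\rangle\Big|\le b\sqrt{DQ}\le D+\tfrac14b^2Q.\tag{16}$$

We insert (14)–(16) in (12). The quantity $D$ is finite and cancels, leaving

$$\tfrac14\,b\,(\eta g^2-b)\,Q\le W+Cb\sqrt f\,\Lambda+K .$$

Recall that $g\ge(1-\delta)/2$ and $f\le C(1/C_1+c_1)\eta^2$. We can therefore choose $C_1$ and $c_1$ so that $b\le\eta g^2/2$ and $C\sqrt f\le\eta g^2/32$. Using (10), we conclude that

$$\Lambda\le\frac{32\,W}{g^2\eta b}+K+4\varepsilon T.\tag{17}$$

### B. Behavior at long times

To prove Theorem 1(b), take $h=0$ and $a=0$. Then $W=0$ and $\Lambda\le K+4\varepsilon T$.

Increments of $\rho$ are bounded by one in absolute value, so their squared $L^2$ norms are at most their $L^1$ norms. The two seminorms

$$\Big(\int\|\dot\rho\|^2\Big)^{1/2},\qquad\sup_{(t_j)}\Big(\sum_j\|\rho(t_{j+1})-\rho(t_j)\|^2\Big)^{1/2}$$

are thus at most $\sqrt\Lambda$. Extend $\rho$ by zero to negative times. Then $\mathcal F^nu=\mathcal F^{n-1}\rho$ is an average of delayed copies of $\rho$, and it obeys the same bounds. By (11), both seminorms of $x$ are at most $K+b\sqrt\Lambda/\delta$. The interval before $t_0$ adds at most $K$, because the speed is bounded. This proves (2). ∎

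### C. Hysteresis

To prove Theorem 1(c), take $a=c_1\eta^2$ and $h=a\sin(2\pi t/P)$. At late times the right side of (9) is at most $C\eta^2(b/\eta)^{2/3}+C\varepsilon$. It can be made an arbitrarily small multiple of $a$ by enlarging $C_1$ and reducing the constant $c$ of the theorem.

The variable $\Gamma(t)$ is a centered Gaussian with standard deviation between $1/4$ and $C$. Hence there is $c_2>0$, depending only on $\delta$, such that at late times $M\ge\frac12+c_2a$ whenever $h\ge a/2$, and $M\le\frac12-c_2a$ whenever $h\le-a/2$. Each condition holds during one third of the period.

The mean $m=\mathbb E\hat\rho$ obeys $\dot m=M-m$. If $e^{-P/3}\le c_2a/2$, it varies by at least $c_2a$ in each period. Over $n$ periods we therefore have

$$\Lambda\ge\int|\dot m|\ge c_2an-O(1).$$

An integration by parts gives $\int\dot h\dot M\le8\pi an/P+O(1)$. Equation (17) now implies

$$\liminf_{n\to\infty}\frac1n\int_0^{nP}h\dot M\,dt\ge\frac{g^2\eta b}{32}\,(c_2a-4\varepsilon P)-\frac{8\pi a}P .$$

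For $\varepsilon P\le c_2a/8$ and $P$ large, this is at least $c\eta^3b$. ∎

## V. Dynamics in the fluctuating regime

### A. Weak symmetry does not stop the network

We prove Theorem 1(a) by comparing networks that share their couplings but receive different inputs. Let $h=0$, and assume $\eta\le\kappa b$ and $\varepsilon\le\kappa b^2$, where $\kappa$ is a small constant.

For $0\le\theta\le\pi/2$, let $x^\theta$ solve (3) with input $I^\theta=I\cos\theta+I'\sin\theta$. Each $x^\theta$ is the limit of the same finite networks, so $\|x^\theta\|$ and $\|\dot x^\theta\|=v$ do not depend on $\theta$. Lemmas 1 and 2 apply with $I^\theta$ in place of $I$. Fix a late time $t$, and put $d(\theta)=\|x^\theta(t)-x^0(t)\|$.

*Separated currents give many switched neurons.* Lemma 2 provides jointly Gaussian variables $\Gamma^\theta$ with

$$\|x^\theta-\Gamma^\theta\|\le C\kappa b^2,\qquad\|\sigma^\theta-\Theta(\Gamma^\theta)\|_1\le C\kappa^{2/3}b^2 .$$

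Let $\alpha$ be the angle between $\Gamma^0$ and $\Gamma^\theta$ in $L^2$. Their norms are bounded by $C$ and differ by at most $C\kappa b^2$, so $d\le C\alpha+C\kappa b^2$. Two centered, jointly Gaussian variables at angle $\alpha$ have opposite signs with probability $\alpha/\pi$. Since $\|w\|^2\le\|w\|_1$ when $|w|\le1$, the triangle inequality gives

$$\|\sigma^\theta-\sigma^0\|^2\ge c\,d-C\kappa^{2/3}b^2.\tag{18}$$

*Switched neurons separate the currents.* Subtract the two copies of (3) and apply $U^*$. This removes the inputs, and $U^*\mathsf J=1+\eta U^{*2}$. Therefore

$$bg(1-\eta)\,\|\sigma^\theta-\sigma^0\|\le2d+2v.\tag{19}$$

Combining (18) and (19), we find constants $c_3,C_3>0$, independent of $\kappa$, such that for all $\theta$,

$$d(\theta)^2+v^2\ge b^2\big(c_3\,d(\theta)-C_3\kappa^{2/3}b^2\big).\tag{20}$$

The function $d$ is continuous and $d(0)=0$. By (4), $d(\pi/2)\ge\|I'-I\|/2-Cb-o(1)\ge1/2$. Hence $d(\theta)=c_3b^2/2$ for some $\theta$. If $v\le\kappa b^3$, Eq. (20) at that value gives

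$$\kappa^2b^2+C_3\kappa^{2/3}\ge c_3^2/4,$$

which is false for small $\kappa$. So $v(t)>\kappa b^3$ at all late times.

Finally, (7) gives $\|\sigma(t)-\sigma(s)\|^2\le3\|x(t)-x(s)\|^{2/3}$. By (3), $\|\dot x(t)-\dot x(s)\|\le K|t-s|^{1/3}$ for $|t-s|\le1$. Thus $\|x(t+\tau_0)-x(t)\|\ge\tau_0\kappa b^3/2$ for some $\tau_0>0$ independent of $\psi$ and $t$. ∎

### B. Networks with a smooth sigmoid

The balance used in Sec. IV also constrains the nonlinear network simulated in [3].

**Theorem 2.** *Let $\phi=\tanh$, with no input, $0\le\eta\le1$ and $g(1+\eta)>1$. In the limit $N\to\infty$, the rates $r=\tanh x$ satisfy*

$$\limsup_{T\to\infty}\frac1T\int_0^T\big(\|\dot r\|^2-\omega_*^2\|r\|^2\big)\,dt\le0,\qquad\omega_*=\frac{1-\eta}{1+\eta}\sqrt{g^2(1+\eta)^2-1}.$$

*Proof.* Let a bar denote the time average, along a sequence $T\to\infty$ on which all the averages below converge. Put $q=\overline{\|r\|^2}$ and $w=\overline{\|\dot r\|^2}$. We must show $w\le\omega_*^2q$, and may assume $w>0$.

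Pair (3), without input, first with $r$ and then with $\dot r$. Derivatives of bounded quantities average to zero, and $0\le\phi'\le1$, so

$$q\le\overline{\langle r,x\rangle}=g(1+\eta)\overline{\langle r,Ur\rangle},\qquad w\le\overline{\langle\dot r,\dot x\rangle}=g(1-\eta)\overline{\langle\dot r,Ur\rangle}.$$

In particular $q>0$ and $\eta<1$. We also have $\overline{\langle r,\dot r\rangle}=0$ and $\overline{\|Ur\|^2}=q$. Bessel's inequality for $Ur$ in the orthogonal directions $r$ and $\dot r$ gives

$$\frac q{g^2(1+\eta)^2}+\frac w{g^2(1-\eta)^2}\le q,$$

which is the claim. ∎

In the exponential regime of the linear network, the autocorrelation decays at the rate $G_{\rm I}=\frac{1-\eta}{1+\eta}\sqrt{2\delta-\delta^2}$ [3]. Beyond the instability $\delta=1-g(1+\eta)$ is negative, and $G_{\rm I}^2=-\omega_*^2$. The decay rate of the stable network thus continues into a bound on the mean frequency of the unstable one.

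## VI. Discussion

We have shown that a random network with a small, sharp step in its transfer function can be stopped by a degree of symmetry proportional to the height of the step. The step makes the activity self-sustained, in line with the observation of Kadmon and Sompolinsky [6] that sharp transfer functions destabilize fixed points at arbitrarily weak coupling. The linear part of the network then converts reciprocity into hysteresis.

The role of asymmetry in freezing has been debated for a long time. Crisanti and Sompolinsky [4] found that arbitrarily weak asymmetry destroys the spin-glass phase of a spherical model. Fournier and Urbani [5] recently found chaos at every degree of nonreciprocity in a class of random force fields. Evidence in the other direction has been numerical or based on nonrigorous mean-field arguments. Eissfeller and Opper [7] reported a transition near $\eta=0.825$ for binary units updated in parallel. Berlemont and Mongillo [8] predicted a glassy phase in partially symmetric balanced networks, and Zenari et al. [9] observed broken ergodicity at large symmetry in simulations.

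The feedback created by reciprocal couplings is discussed in [3]. Its interpretation as a self-coupling that can make neurons bistable appears in [9], and networks with explicit self-couplings were studied by Stern, Sompolinsky and Abbott [10]. Rigorous work on such dynamics has mostly concerned finite times [11] or high temperature [12]. To our knowledge, Theorem 1 is the first proof that partial symmetry can stop a rate network, started independently of its couplings, that would otherwise remain active.

Several of our tools are borrowed. The mean-field limit uses Gaussian conditioning [13], in a form close to [14,15]. The representation $U+\eta U^*$ is familiar from free probability [16]. Pairing the dynamics with the derivative of the output underlies Hopfield's energy function [17] and the theory of counterclockwise systems [18]. Appendix D uses Young's dyadic argument [19], and the continuity argument of Sec. V is modeled on overlap-gap obstructions [20].

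The results have definite limits. They take $N\to\infty$ first. At fixed $\varepsilon>0$ they bound the residual activity without showing that it vanishes. They locate the change of regime up to a constant factor and do not establish a sharp threshold. In the fluctuating regime we prove perpetual motion, but not a positive Lyapunov exponent. We also do not determine whether the approach to rest displays aging, so that question of [3] remains open. For $\tanh$, Theorem 2 bounds the mean squared speed of the rates by a multiple of $(1-\eta)^2$ at fixed gain. The numerical exponent reported in [5] for the currents is $5/2$, so the bound is probably not sharp.

Cortical neurons have positive, saturating rates, and the unbounded linear part of our transfer function is an idealization. The mechanism seems to need only a population that responds smoothly and a jump in the rate, such as occurs at the onset of firing in some neurons. Extending the proof to a nonlinear smooth part, and to separate excitatory and inhibitory populations, is a natural next step.

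## Appendix A: The mean-field limit

We use the normalized inner product on $\mathbb R^N$. The matrix $J$ has the law of $\alpha_1G+\alpha_2G^{\mathsf T}$, where $G$ has i.i.d. Gaussian entries of variance $1/N$, $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2=\sqrt{1+\eta}$. Hence $\|J\|\le3$ with probability tending to one. On that event, Euler's scheme approximates (1) on bounded intervals uniformly in $N$, and it also approximates (3). It therefore suffices to treat vectors built from the data by finitely many coordinatewise Lipschitz maps and multiplications by $J$.

We show by induction that their joint empirical law converges in probability, with second moments, to the law of the variables built in the same way with $\mathsf J$. Lipschitz maps preserve this convergence. By Gram–Schmidt we may assume that $J$ is applied successively to orthonormal vectors $y_1,y_2,\dots$, with orthonormal limits $V_1,V_2,\dots$. A residual whose limit is zero can be dropped, since $\|J\|\le3$.

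Condition on the data and on $Jy_1,\dots,Jy_k$, which determine $y_{k+1}$. The ensemble is orthogonally invariant, so we may read off its columns in a basis starting with $y_1,\dots,y_{k+1}$. The only entries of column $k+1$ that are correlated with the revealed columns are the first $k$. Thus

$$Jy_{k+1}=\zeta+\eta\sum_{j\le k}\langle y_{k+1},Jy_j\rangle\,y_j+o(1),$$

where $\zeta$ is a new standard Gaussian vector and the error tends to zero in norm, in probability.

The limit variables obey the same recursion. Suppose inductively that $U^*V_j$ lies in the span of $V_1,\dots,V_{j-1}$ for $j\le k$. Then $V_{k+1}$ is a function of the data and of $UV_1,\dots,UV_k$. For $w$ orthogonal to $V_1,\dots,V_k$, the variable $Uw$ is centered and independent of all these. Hence $UV_{k+1}$ is a new standard Gaussian, and

$$U^*V_{k+1}=\sum_{j\le k}\langle V_{k+1},UV_j\rangle V_j=\sum_{j\le k}\langle V_{k+1},\mathsf JV_j\rangle V_j .$$

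The law of large numbers for $\zeta$ completes the induction. The argument is unchanged if the step is displaced, or if the input is any square-integrable variable independent of $\mathcal G$.

## Appendix B: Proof of Lemma 1

Consider Euler's scheme for (3) with time step $\nu<1$. Let $r_k$ be the rate at step $k$ and $Z_k=Ur_k$, so that

$$x_{k+1}=(1-\nu)x_k+\nu I+\nu gZ_k+\nu g\eta\,U^*r_k .$$

We claim that $x_k$ is a $C^1$ Lipschitz function of $(x_0,I,Z_0,\dots,Z_{k-1})$, nondecreasing in each $Z_j$, with $\partial_Ix_k\ge1-(1-\nu)^k$.

If this holds up to step $k$, Gaussian integration by parts gives $\langle Uw,r_k\rangle=\sum_{j<k}\mathbb E[\partial_{Z_j}r_k]\langle w,r_j\rangle$ for every $w$. Thus $U^*r_k$ is a combination of earlier rates with nonnegative deterministic coefficients. Since $\eta\ge0$ and the transfer function is increasing, the claim follows at step $k+1$.

The input $I$ is independent of $x_0$ and $\mathcal G$. For $k\nu\ge1$, the conditional density of $x_k$ given $\mathcal G$ is therefore at most $[\sqrt{2\pi}(1-e^{-1})]^{-1}<1$. Equivalently, $\mathbb E[\chi(x_k)H]\le\mathbb E[H]\int\chi$ for continuous compactly supported $\chi\ge0$ and bounded $\mathcal G$-measurable $H\ge0$. This inequality passes to the limit $\nu\to0$.

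For (7), put $\lambda=\mathbb E[e^2\mid\mathcal G]^{1/3}$ and $R=|\Gamma|+\|\beta\|_\infty+\lambda$. On the event $|e|\le\lambda$, the difference in (7) is at most $\psi(z+R)-\psi(z-R)$ in absolute value. The conditional mean of this quantity is at most $2R$. The complementary event has conditional probability at most $\lambda$, by Chebyshev's inequality. Finally, $\|\lambda\|\le\|e\|^{2/3}$ by Jensen's inequality. ∎

## Appendix C: Proof of Lemma 2

By (5) and (6), for variables $|w_n|\le1$ we can write $\sum_{n\ge1}(g\mathsf J)^nw_n=\Gamma+\beta+e$. The three terms come from $A_n$, $m_n$ and $B_n$. The first is $\mathcal G$-measurable, and

$$\|\Gamma\|\le\sum_n(1-\delta)^n\|w_n\|_*^{1/2},\qquad\|\beta\|_\infty\le C\eta,\qquad\|e\|\le\eta\sum_nn(1-\delta)^n\|w_n\|_*.\tag{21}$$

For each $n$, the variable $\mathcal F^n\sigma(t)$ is, up to a uniformly small term, an average of the $\sigma(t')$ with $t'\ge t/2$. Limits may be taken inside the sums in (21) by dominated convergence.

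Let $f_\infty$ be the limit, as $t_0\to\infty$, of the supremum of $\|\sigma(t)-\sigma(s)\|_*$ over $s,t\ge t_0$ and over all $\psi$ and $h$. Apply (4) and (21) to $z(t)-z(s)$, with $w_n=\mathcal F^n\sigma(t)-\mathcal F^n\sigma(s)$. Then (7) gives

$$f_\infty\le C\big(b\sqrt{f_\infty}+\eta b+a+(\eta bf_\infty)^{2/3}\big).$$

Young's inequality yields $f_\infty\le C(b^2+\eta b+a)$, which is (8).

Next apply (4), (21) and (7) to $z(t)-Y$. Since $(\eta b)^{2/3}\le b+\eta^2$,

$$\|\sigma(t)-\psi(Y)\|_*\le C(b+a+\eta^2)+o(1).\tag{22}$$

Because $U^*I=0$, the variable $Y$ lies in the closed span $\mathcal S$ of $I,UI,U^2I,\dots$. This is a Gaussian space, and it is invariant under $U^*$. Gaussian integration by parts gives $U^*\psi(Y)=\mathbb E[\psi'(Y)]\,U^*Y\in\mathcal S$. Consequently

$$\Gamma(t)=Y+b\sum_{n\ge1}g^n\big(A_n\mathcal F^n\sigma(t)+B_n\psi(Y)\big)$$

lies in the closed span of $I$ and the $\xi_n$, and $\|\Gamma(t)-Y\|\le Cb$.

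By (4), (21) and (22), $x(t)-\Gamma(t)=\beta+e$, with $\|\beta\|_\infty\le C\eta b$ and $\|e\|\le C\eta b(b+a+\eta^2)+o(1)$. Equation (7) then bounds $\|\sigma-\psi(\Gamma+h)\|_1$. Since $\|\Gamma\|\ge1/4$, the density of $\Gamma$ is at most $2$, so replacing $\psi$ by $\Theta$ costs at most $2\varepsilon$. This proves (9). ∎

## Appendix D: Bound on the delayed cross-talk

Let $B=U^kU^{*l}$ with $(k,l)\ne(0,0)$. Call a variable $w$ *small* if $|w|\le1$ and $\|w\|_*\le f$. The variables $\rho(t)$, $\rho(t)-\rho(s)$ and $\mathcal F^j\dot\rho(t)$ are small, because each is an average of differences between values of $\sigma$ after $t_0$.

For small $w$ and $w'$, the quantity $|\langle w,Bw'\rangle|$ is at most $\|U^*w\|\|w'\|$ or $\|w\|\|U^*w'\|$. By (6),

$$|\langle w,Bw'\rangle|\le2f^{1/4}\big(\|w\|_1+\|w'\|_1\big)^{5/4}\le3\sqrt f\,\big(\|w\|_1+\|w'\|_1\big).\tag{23}$$

The polynomial $p_n$ is a sum of $n$ monomials, and $\int\|\mathcal F^j\dot\rho\|_1\le\Lambda$. The second term on the right of (13) is therefore at most $6n\sqrt f\,\Lambda$ in absolute value.

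For the first term, define the length of a time interval as the integral of $\|\dot\rho\|_1$ over it. Cut $[0,T]$ into at most $\Lambda/f+1$ intervals of length at most $f$. Bisect one of them repeatedly according to length, and let

$$R_m=\sum_j\langle\rho(t_{j+1})-\rho(t_j),B\rho(t_j)\rangle$$

be the Riemann sum over its $2^m$ pieces. On each piece $\|\rho(t)-\rho(t_j)\|^2\le2^{-m}f$, so $R_m$ converges to the integral of $\langle\dot\rho,B\rho\rangle$ over the interval.

By (23), $|R_0|\le6f^{3/2}$. Bisecting a piece changes its term by $\langle w,Bw'\rangle$, where $w'$ and $w$ are the increments of $\rho$ over the two halves. The first inequality in (23) then gives

$$|R_{m+1}-R_m|\le2^m\cdot2f^{1/4}(2^{-m}f)^{5/4}=2f^{3/2}\,2^{-m/4}.$$

Each interval thus contributes at most $Cf^{3/2}$, and $|\int\langle\dot\rho,B\rho\rangle|\le C\sqrt f\,(\Lambda+f)$. Together with (13), this proves (15). ∎
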